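# Optimal Tail Risk in High-Dimensional Linear Quadratic Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract—** In this paper, we study the infinite-horizon linear quadratic regulator (LQR) with a requirement on the tail of the state penalty. We optimize over all causal mean-square stabilizing policies, including nonlinear and randomized ones. The plant is known, has a large number $n$ of states, and satisfies dimension-free bounds and a minimum-phase condition. For Gaussian noise and a binding cost budget, we determine the smallest probability that the penalty exceeds a threshold, up to a factor polynomial in $n$. The optimal exponent is obtained from one Riccati equation. This holds for exponents up to a small multiple of $n$, and without that restriction if the input matrix has a bounded inverse. For noise generated by independent components with more than four moments, we determine the optimal cost under a conditional value-at-risk constraint up to $o(\sqrt n)$. The same holds for every Lipschitz, law-invariant, coherent risk measure. The price of risk is proportional to the square root of the predictive variance used in the risk-constrained LQR. One explicit nonlinear controller attains both limits, and linear policies attain neither.

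**Index Terms—** Risk-constrained LQR, chance constraints, conditional value-at-risk, large deviations, nonlinear feedback.

## I. Introduction

Large engineered systems, such as power networks and vehicle fleets, fail when an aggregate measure of their deviation crosses a limit. Their specifications therefore concern the probability or the severity of rare excursions. The linear quadratic regulator (LQR) controls only the mean of such a measure. A basic question is how small its tail can be made at a given average cost.

Several risk-aware versions of the LQR replace this question with a tractable one. The exponential criterion [2], [3] gives linear feedback under Gaussian noise. The *risk-constrained LQR* (RC-LQR) [4], [5] bounds the one-step predictive variance of the state penalty, and gives affine feedback for any noise with four moments. It has been extended to populations of subsystems [7], and policy gradient [6] and actor–critic [1] methods have been proposed to learn its solution. Our starting point is the work of Li and Malikopoulos [1], where the predictive variance serves as a tractable alternative to conditional value-at-risk (CVaR) [8]. These works do not determine what the predictive variance says about the best achievable tail, or whether affine policies can reach that tail.

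Direct treatments of the tail rely on bounds or on restricted policies. Bounds and approximations for CVaR value functions appear in [9], [10]. Chance constraints are usually handled within affine policies or through conservative convex reformulations [11], [12]. Large deviations of the accumulated cost are optimized over linear gains in [13]. To the best of our knowledge, matching upper and lower bounds over all causal policies have not been obtained for the problems below.

In this paper, we obtain such bounds for known high-dimensional plants that satisfy the uniform bounds and the minimum-phase condition of Section III. Our contributions are as follows.

**(1)** For Gaussian noise, we give an explicit exponent $\Lambda$ such that the least violation probability under a binding cost budget lies between $n^{-C}e^{-\Lambda}$ and $Ce^{-\Lambda}$. The upper bound requires $\Lambda\le cn$ or a boundedly invertible input matrix. Every linear policy, of any memory, has violation probability at least $n^{-C}e^{-(1-c)\Lambda}$.

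**(2)** For noise with $q\in(4,6]$ moments and a Lipschitz, law-invariant, coherent risk measure $\rho$, we show that the optimal risk-constrained cost is
$$J_0+\lambda\rho(g)\sqrt V+O(n^{(6-q)/4}).$$
Here $J_0$ and $\lambda$ are the value and the multiplier of the mean-constrained problem, $g$ is standard normal, and $V$ is the predictive variance. For linear policies, the total variance replaces $V$.

**(3)** We show that the minimum-phase condition cannot be removed. For nondegenerate noise, a zero inside the unit disk raises the optimal CVaR-constrained cost by at least a constant times $\sqrt n$.

Three earlier ideas are close to our approach. Minimum-variance control [16] cancels the predictable part of a linear output of a minimum-phase plant. We cancel the predictable part of a quadratic output, and show that this costs only $O(1)$. Feedback on fluctuations around a mean-field limit is studied for other models in [14], [15]. Finally, our two formulas resemble the error exponent [17] and the dispersion [18] of the Gaussian channel, and our controller plays the role of a constant-power code.

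Section II collects the probabilistic tools, and Section III formulates the problems. Section IV constructs the controller, and Section V proves the main theorems. Section VI gives a closed-form example, and Section VII concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Z\|_s:=(\mathbb E\|Z\|^s)^{1/s}$. The Wasserstein distance $d_W(Y,Y')$ is the supremum of $|\mathbb E\varphi(Y)-\mathbb E\varphi(Y')|$ over 1-Lipschitz $\varphi$. The symbol $g$ denotes a standard normal variable independent of everything else. We fix $\kappa\ge2$ and $q\in(4,6]$. The positive constants $c$, $C$ and $n_0$ depend only on $\kappa$ and $q$, and may change from line to line. Throughout, $n\ge n_0$.

## II. Preliminaries

In this section, we state the standard results used in the analysis. Let $\varepsilon=(\varepsilon_i)$ be a finite or countable family of independent variables with
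$$\mathbb E\varepsilon_i=0,\quad \mathbb E\varepsilon_i^2=1,\quad \mathbb E|\varepsilon_i|^q\le\kappa,\quad \mathrm{Var}(\varepsilon_i^2)\ge1/\kappa. \tag{1}$$

**Lemma 1.** Let $N$ be symmetric and of finite rank, and let $Z=\varepsilon^\top N\varepsilon-\mathrm{tr}N$.

1) $\mathbb EZ^2\ge\|N\|_F^2/\kappa$ and $\|Z\|_{q/2}\le C\|N\|_F$. Also, $\|a^\top\varepsilon\|_q\le C\|a\|$ for every vector $a$.
2) If $\varepsilon$ is Gaussian, then $\mathbb P(|Z|>s)\le2\exp(-c\min\{s^2/\|N\|_F^2,\ s/\|N\|\})$.
3) A nonconstant polynomial of degree at most two in Gaussian variables lies strictly above its mean with probability at least $1/60$. It lies strictly below its mean with probability at least $1/60$.

The variance bound follows by expanding the square, and the moment bounds are Whittle's inequalities [19]. Part 2 is the Hanson–Wright inequality [20]. For part 3, the centered polynomial $Y$ satisfies $\mathbb EY^4\le15(\mathbb EY^2)^2$. Hölder's inequality then gives $\mathbb P(Y>0)\ge(\mathbb E|Y|)^2/(4\mathbb EY^2)\ge1/60$.

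**Lemma 2** (Gaussian isoperimetry [21]). Let $\mathcal A\subset\mathbb R^n$ be closed, with standard Gaussian measure in $[1/60,59/60]$. For $s\in(0,1]$, the set $\{x:0<\mathrm{dist}(x,\mathcal A)\le s\}$ has measure at least $cs$.

**Lemma 3** (Stein's equation [22, Lemma 2.4]). For $\sigma>0$ and 1-Lipschitz $\varphi$, the equation $\sigma^2f'(x)-xf(x)=\varphi(x)-\mathbb E\varphi(\sigma g)$ has a solution with $|f|\le2$, $|f'|\le1/\sigma$ and $|f''|\le2/\sigma^2$.

A *risk measure* will mean a law-invariant map $\rho:L^1\to\mathbb R$ that is monotone, convex and positively homogeneous, and satisfies
$$\rho(Y+s)=\rho(Y)+s\ \ (s\in\mathbb R),\qquad |\rho(Y)-\rho(Y')|\le\kappa\,\mathbb E|Y-Y'|.$$
The main example is $\mathrm{CVaR}_\delta(Y)=\min_s\{s+\delta^{-1}\mathbb E(Y-s)_+\}$ with $\delta\ge1/\kappa$.

**Lemma 4.** A risk measure satisfies $|\rho(Y)-\rho(Y')|\le\kappa\,d_W(Y,Y')$. If $Y$ and $Z$ are independent, then $\rho(Y+Z)\ge\mathbb EY+\rho(Z)$.

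*Proof:* The first claim follows from the quantile coupling. For the second, let $Y_i$ be independent copies of $Y$, independent of $Z$. Convexity gives $\rho(Z+k^{-1}\sum_{i\le k}Y_i)\le\rho(Z+Y)$. Now let $k\to\infty$. $\square$

## III. Problem Formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t, \tag{2}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $x_0$ is fixed. Let $Q\succeq0$ and $R\succ0$, and let $y_t:=x_t^\top Qx_t$ be the state penalty.

**Assumption 1.** The noise is $w_t=D\varepsilon_t$, where $D\in\mathbb R^{n\times n}$. The vectors $\varepsilon_t$ are i.i.d., and their entries are independent and satisfy (1). We write $W:=DD^\top$.

A policy is *admissible* if $u_t$ is a function of $w_0,\dots,w_{t-1}$ and of a random seed independent of the noise, and $\sup_t\mathbb E(\|x_t\|^2+\|u_t\|^2)<\infty$. The past noise can be recovered from the past states and inputs. An admissible policy is *linear* if
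$$u_t=o_t+\sum_{s<t}L_{t,s}w_s,$$
where the matrices $L_{t,s}$ are deterministic and $o_t$ depends only on the seed. This class contains all stabilizing affine, time-varying and dynamic linear controllers, including the linear–Gaussian policies of [1].

Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of everything else. Write $\langle Z\rangle:=\mathbb EZ_\tau$ and $\mathcal J_T:=\langle x^\top Qx+u^\top Ru\rangle$. We study
$$\mathcal P^*(J_0,\ell):=\inf\Big\{\limsup_{T\to\infty}\mathbb P(y_{\tau+1}>\ell):\ \limsup_{T\to\infty}\mathcal J_T\le J_0\Big\}, \tag{3}$$
$$\mathcal J^*_\rho(\ell):=\inf\Big\{\limsup_{T\to\infty}\mathcal J_T:\ \limsup_{T\to\infty}\rho(y_{\tau+1})\le\ell\Big\}, \tag{4}$$
where the infima are over admissible policies. The infima over linear policies are denoted by $\mathcal P^{\rm lin}$ and $\mathcal J^{\rm lin}_\rho$.

We parameterize the budget $J_0$ and the threshold $\ell$ by two dual variables. Let $M:=D^\top QD$. For $0\le\vartheta<1/(2\|M\|)$, define
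$$Q_\vartheta:=(I-2\vartheta QW)^{-1}Q,\qquad \chi(\vartheta):=-\tfrac12\log\det(I-2\vartheta M).$$
The matrix $Q_\vartheta$ is symmetric, and $Q_\vartheta\succeq Q=Q_0$.

Fix $\lambda>0$ and $0\le\theta<1/(2\|M\|)$. Let $P$ be the stabilizing solution of the Riccati equation with weights $(Q+\lambda Q_\theta,R)$, and set
$$\Upsilon:=R+B^\top PB,\qquad K:=\Upsilon^{-1}B^\top PA,\qquad F:=A-BK.$$
Let $\Sigma$ solve $\Sigma=W+F\Sigma F^\top$, and put $S:=F\Sigma F^\top$. Define
$$\begin{aligned}
r&:=\mathrm{tr}(Q_\theta S), & \bar h&:=2\theta\,\mathrm{tr}(Q_\theta WQ_\theta S),\\
J_0&:=\mathrm{tr}[(Q+K^\top RK)\Sigma], & \ell&:=r+\bar h+\chi'(\theta),\\
\Lambda&:=\theta(\ell-r)-\chi(\theta).
\end{aligned} \tag{5}$$

**Remark 1.** For $\theta>0$, the pair $(K,\theta)$ solves the first-order conditions for maximizing $\vartheta(\ell-\mathrm{tr}(Q_\vartheta S))-\chi(\vartheta)$ over $\vartheta$ and over gains of cost at most $J_0$. The budget is binding, with multiplier $\theta/\lambda$. For $\theta=0$, we have $\ell=\mathrm{tr}(Q\Sigma)$. In that case $J_0$ and $\lambda$ are the value and the multiplier of the LQR problem in which the mean penalty is at most $\ell$.

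**Assumption 2.** The solution $P$ exists, and the following bounds hold.

1) The norms of $A,B,D,Q,R,R^{-1},K$ are at most $\kappa$, and $\|F^k\|\le\kappa(1-1/\kappa)^k$ for all $k\ge0$.
2) $1/\kappa\le\lambda\le\kappa$ and $2\theta\|M\|\le1-1/\kappa$.
3) $\mathrm{tr}(QW)\ge n/\kappa$ and $\mathrm{tr}(QS)\ge n/\kappa$.

These bounds give $\|Q_\theta\|,\|P\|\le C$ and $\|M\|\ge c$. They also give $\chi''\ge2\|M\|_F^2\ge cn$ for $\vartheta\ge0$, and $\chi''\le Cn$ on $[0,\theta]$. Since $\Lambda=\theta\bar h+\int_0^\theta\vartheta\chi''(\vartheta)\,d\vartheta$, we obtain
$$cn\le r\le\ell\le Cn,\qquad c\theta^2n\le\Lambda\le C\theta^2n. \tag{6}$$

The next assumption is the minimum-phase condition. It is used only for upper bounds.

**Assumption 3.** Let $H_k:=B^\top(F^\top)^kQ_\theta F^{k+1}\Sigma$ and $H(z):=\sum_{k\ge0}H_kz^k$. Then $\|H(z)\|_F^2\ge n/\kappa$ for all complex $|z|\le1$.

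**Remark 2.** The matrix $-2H(1)$ is the policy gradient of the mean of $x^\top Q_\theta x$, and $-2H(z)$ is the same gradient with future effects discounted by $z$. Assumption 3 is easy to check in two cases.

- *Populations.* Suppose the plant consists of independent copies of a fixed, possibly underactuated, subsystem. If the subsystem has a stabilizing Riccati solution and its two traces in part 3 are positive, Assumption 2 holds with $\kappa$ independent of the number of copies. Assumption 3 then says that the entries of the subsystem's $H$ have no common zero in the closed unit disk.
- *Fully actuated plants with arbitrary coupling.* Suppose $\|B^{-1}\|,\|W^{-1}\|\le\kappa$. The matrix $Y=B^{-\top}H(z)\Sigma^{-1}$ satisfies $Y-zF^\top YF=Q_\theta F$. Hence $\|H(z)\|_F\ge c\|Q_\theta F\|_F\ge cr/\sqrt n$. So Assumption 2 implies Assumption 3, with a larger $\kappa$.

## IV. A Nonlinear Controller for Tail Risk

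In this section, we first compare an arbitrary policy with the gain $K$. We then construct a controller that holds the predicted state on a level set of $Q_\theta$.

### A. Supporting Results

Extend the noise to negative times. In lower bounds, the extension is independent of the seed. In constructions, it is part of the seed. Let $\mathcal F_t$ be generated by the seed and $\{\varepsilon_s:s<t\}$. Define
$$\xi_t:=\sum_{k\ge0}F^kw_{t-1-k},\qquad p_t^0:=F\xi_t,\qquad d_t:=p_t^{0\top}Q_\theta p_t^0-r.$$
Thus $\xi_t$ is the stationary state under $K$. It is the image of $\varepsilon$ under a linear map of norm at most $C$. Each $\xi_s^\top N\xi_t$ is therefore a quadratic form in $\varepsilon$ with operator norm at most $C\|N\|$ and Frobenius norm at most $C\|N\|_F$.

An admissible policy is described by its correction $v_t:=u_t+Kx_t$, with $v_t:=0$ for $t<0$. Let $\Delta_t:=\sum_{k\ge0}F^kBv_{t-k}$. The predicted state $p_t:=Ax_t+Bu_t$ equals $p_t^0+\Delta_t+F^{t+1}(x_0-\xi_0)$.

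The last term tends to zero in $L^2$, so it does not affect the limiting cost or risk. For Gaussian noise it does not affect (3) either, because the $p_t$ are tight and $p\mapsto\mathbb P((p+w_t)^\top Q(p+w_t)>\ell)$ is bounded and continuous. We therefore drop it, and write
$$p_t=p_t^0+\Delta_t,\qquad x_{t+1}=p_t+w_t=\xi_{t+1}+\Delta_t.$$
We also put $\nu^2:=\langle\|v\|^2\rangle$ and
$$X_t:=d_t+2p_t^{0\top}Q_\theta\Delta_t=p_t^\top Q_\theta p_t-r-\Delta_t^\top Q_\theta\Delta_t. \tag{7}$$
Assumption 2 gives $\langle\|\Delta\|^2\rangle\le C\nu^2$ and $c\nu^2\le\langle v^\top\Upsilon v\rangle\le C\nu^2$. Assumptions 1 and 2 are in force for the rest of this section. The symbol $o(1)$ refers to $T\to\infty$, with the plant and the policy fixed.

The first lemma expresses the cost in terms of the correction.

**Lemma 5.** Every admissible policy satisfies
$$\mathcal J_T=J_0-\lambda\big(\langle p^\top Q_\theta p\rangle-r\big)+\langle v^\top\Upsilon v\rangle+o(1), \tag{8}$$
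$$\langle v^\top\Upsilon v\rangle\ge\langle\Delta^\top(Q+\lambda Q_\theta)\Delta\rangle-o(1). \tag{9}$$

*Proof:* For any $(x,u)$, with $p=Ax+Bu$ and $v=u+Kx$, the Riccati equation gives
$$x^\top(Q+\lambda Q_\theta)x+u^\top Ru+p^\top Pp=x^\top Px+v^\top\Upsilon v.$$
Average this identity along the trajectory, using $\mathbb Ex_{t+1}^\top Nx_{t+1}=\mathbb Ep_t^\top Np_t+\mathrm{tr}(NW)$ for $N=P$ and $N=Q_\theta$. The boundary terms are $o(1)$ by admissibility. This proves (8) up to a constant independent of the policy, and the choice $v=0$ identifies the constant. For (9), apply the identity to $x=\Delta_{t-1}$ and $u=-K\Delta_{t-1}+v_t$, for which $p=\Delta_t$, and average. $\square$

The second lemma inverts $H$. It is a statement of corona type [23]. We prove it directly because we need a bound in operator norm.

**Lemma 6.** Under Assumption 3, there are $\gamma\in[1-1/\kappa,1)$, depending only on $\kappa$, and matrices $G_i\in\mathbb R^{m\times n}$ such that
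$$\|G_i\|\le\frac{C\gamma^i}{n},\qquad \sum_{k+i=l}\mathrm{tr}(H_k^\top G_i)=\mathbf 1\{l=0\}\quad(l\ge0). \tag{10}$$

*Proof:* We have $\|H_k\|\le C(1-1/\kappa)^{2k}$. Hence $H$ is analytic, and $\|H\|,\|H'\|\le C$, on a closed disk of radius $r_0>1$. It follows that $\|H\|_F^2\ge n/(2\kappa)$ on a closed disk of radius $r_1\in(1,r_0)$. Both radii depend only on $\kappa$. For $|s|\le r_1$, let
$$L_s:=\overline{H(s)}/\|H(s)\|_F^2,\qquad f_s(z):=\mathrm{tr}(H(z)^\top L_s).$$
Then $\|L_s\|\le C/n$, $f_s(s)=1$, and $|f_s|\le C$ on $|z|\le r_0$.

Let $z_1,\dots,z_N$ be the zeros of $f_0$ in $|z|<r_1$, repeated according to multiplicity. Jensen's formula gives $N\le C$. Put $\Pi_l:=\prod_{i\le l}(1-f_{z_i})$, with $\Pi_0=1$, and
$$G(z):=\frac{\Pi_N(z)}{f_0(z)}L_0+\sum_{l=1}^N\Pi_{l-1}(z)L_{z_l}.$$
Since $\Pi_{l-1}f_{z_l}=\Pi_{l-1}-\Pi_l$, we have $\mathrm{tr}(H(z)^\top G(z))=1$.

Let $\beta$ be the Blaschke product of the disk $|z|<r_1$ with zeros $z_1,\dots,z_N$. Both $\Pi_N/\beta$ and $f_0/\beta$ are analytic in this disk, and the maximum principle bounds them by $C$. The second has no zeros there and has modulus at least one at the origin. Harnack's inequality, applied to $\log(C/|f_0/\beta|)$, gives $|f_0/\beta|\ge c$ on $|z|\le(1+r_1)/2$. Thus $G$ is analytic on this smaller disk, with $\|G\|\le C/n$. Cauchy's estimates give (10) for its Taylor coefficients. Since the $H_k$ are real, we may take real parts. $\square$

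For Gaussian noise, completing the square gives
$$\begin{aligned}
\psi(\vartheta,p)&:=\log\mathbb Ee^{\vartheta(p+w_t)^\top Q(p+w_t)}=\vartheta p^\top Q_\vartheta p+\chi(\vartheta)\\
&=\max_{\eta\in\mathbb R^n}\Big\{\vartheta(p+D\eta)^\top Q(p+D\eta)-\tfrac12\|\eta\|^2\Big\}+\chi(\vartheta).
\end{aligned} \tag{11}$$
The next lemma bounds the conditional violation probability from below. The bound depends on the policy only through $X_t$, which is affine in the correction. This is what lets us handle the nonconvex problem (3).

**Lemma 7.** Let the noise be Gaussian, and let $h_t:=2\theta p_t^{0\top}Q_\theta WQ_\theta p_t^0-\bar h$. For every $s\in\mathbb R$, on the event $\{X_t\ge s\}$,
$$\mathbb P(y_{t+1}>\ell\mid\mathcal F_t)\ge\frac cn\exp\Big(-\Lambda+\theta s-C\,\frac{s^2+h_t^2}{n}\Big). \tag{12}$$

*Proof:* We condition on $\mathcal F_t$ and first find $\vartheta\in[0,1/(2\|M\|))$ such that
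$$\mathbb P(y_{t+1}>\ell\mid\mathcal F_t)\ge(c/n)\,e^{\psi(\vartheta,p_t)-\vartheta\ell}. \tag{13}$$
If the conditional mean of $y_{t+1}$ is at least $\ell$, then $\vartheta=0$ works by Lemma 1. Otherwise, choose $\vartheta$ with $\partial_\vartheta\psi(\vartheta,p_t)=\ell$. This is possible because the derivative diverges at the end of the interval.

Tilt the law of $\varepsilon_t$ by $e^{\vartheta y_{t+1}-\psi}$. The tilted law is Gaussian, so under it $y_{t+1}=\|a+N\eta\|^2$, where $\eta$ is standard Gaussian and $\|a\|^2+\|N\|_F^2=\ell$. In particular, $\sqrt{y_{t+1}}$ is $\sqrt\ell$-Lipschitz in $\eta$. By Lemma 1, the set $\{y_{t+1}\le\ell\}$ has measure in $[1/60,59/60]$. Lemma 2, with distance $1/(3\ell)$, shows that $\{\ell<y_{t+1}\le\ell+1\}$ has tilted probability at least $c/\ell$. Undoing the tilt, and using $\vartheta\le C$ and $\ell\le Cn$, proves (13).

Next, we bound $\psi$ by inserting $\eta^0:=2\theta D^\top Q_\theta p_t^0$ in (11). Since $Q_\theta=Q+2\theta QWQ_\theta$,
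$$Q(p_t^0+D\eta^0)=Q_\theta p_t^0,\qquad \tfrac12\|\eta^0\|^2=\theta(\bar h+h_t). \tag{14}$$
Expanding and dropping $\Delta_t^\top Q\Delta_t\ge0$ gives
$$(p_t+D\eta^0)^\top Q(p_t+D\eta^0)\ge r+X_t+\bar h+h_t.$$
By (5), $\vartheta\ge0$ and $\chi''\ge cn$, it follows that
$$\begin{aligned}
\vartheta\ell-\psi(\vartheta,p_t)&\le\Lambda-\vartheta X_t-(\vartheta-\theta)h_t-\big[\chi(\vartheta)-\chi(\theta)-(\vartheta-\theta)\chi'(\theta)\big]\\
&\le\Lambda-\theta s-(\vartheta-\theta)(s+h_t)-cn(\vartheta-\theta)^2\\
&\le\Lambda-\theta s+C(s^2+h_t^2)/n.
\end{aligned}$$
Together with (13), this completes the proof. $\square$

For heavy-tailed noise, we use a conditional and quantitative form of the central limit theorem for quadratic forms [24]. The proof follows Stein's method [22].

**Lemma 8.** Let $N$ be symmetric and of finite rank, with $\|N\|\le C$ and $\|N\|_F^2\le Cn$. Let $\mathcal I$ be a set of indices. Let $\mathcal G$ be a $\sigma$-algebra independent of $(\varepsilon_i)_{i\in\mathcal I}$, for which all the other $\varepsilon_i$ are measurable. Put $e:=\varepsilon^\top N\varepsilon-\mathbb E[\varepsilon^\top N\varepsilon\mid\mathcal G]$, and suppose that $\sigma^2:=\mathbb Ee^2\ge cn$. Then every integrable $\mathcal G$-measurable $a$ satisfies
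$$d_W(a+e,\ a+\sigma g)\le C\omega_n,\qquad \omega_n:=n^{(6-q)/4}.$$

*Proof:* By $L^2$ approximation, it suffices to treat finitely many variables. For $i\in\mathcal I$, define
$$s_i:=\sum_{j\ne i}N_{ij}\varepsilon_j,\qquad s_i':=s_i+\sum_{j\notin\mathcal I}N_{ij}\varepsilon_j,$$
$$Y_i:=N_{ii}(\varepsilon_i^2-1)+2\varepsilon_is_i,\qquad Z_i:=N_{ii}(\varepsilon_i^2-1)+\varepsilon_is_i'.$$
Let $\mathbb E_i$ integrate over $\varepsilon_i$ alone. Then $e=\sum_iZ_i$, $\mathbb E_iZ_i=0$, and $e-Y_i$ does not depend on $\varepsilon_i$. Put $U:=\sum_iU_i$, where
$$U_i:=\mathbb E_i[Z_iY_i]=N_{ii}^2\mathrm{Var}(\varepsilon_i^2)+N_{ii}\mathbb E[\varepsilon_i^3](s_i'+2s_i)+2s_is_i'.$$
We have $\mathbb EU=\sum_i\mathbb E[Z_ie]=\sigma^2$. The maps $\varepsilon\mapsto(s_i)$ and $\varepsilon\mapsto(s_i')$ have operator norm at most $C$ and Frobenius norm at most $C\sqrt n$. Lemma 1 therefore gives $\|U-\sigma^2\|_2\le C\sqrt n$.

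Let $\alpha:=q/2-2\in(0,1]$, and let $\mu_i\le C$ be the norm of row $i$ of $N$. Lemma 1 gives $\|Y_i\|_{2+\alpha},\|Z_i\|_{2+\alpha}\le C\mu_i$, and hence $\|U_i\|_{1+\alpha/2}\le C\mu_i^2$. Given a 1-Lipschitz $\varphi$, let $f$ be the solution in Lemma 3 for $\varphi(a+\cdot)$. It is $\mathcal G$-measurable and satisfies $|f'(x)-f'(x')|\le2\sigma^{-1-\alpha}|x-x'|^\alpha$. Thus
$$\begin{aligned}
\mathbb E[ef(e)]&=\sum_i\mathbb E\big[Z_i\big(f(e)-f(e-Y_i)\big)\big]\\
&=\sum_i\mathbb E[U_if'(e-Y_i)]+\mathcal E_1=\mathbb E[Uf'(e)]+\mathcal E_1+\mathcal E_2.
\end{aligned}$$
By Hölder's inequality, $|\mathcal E_1|+|\mathcal E_2|\le C\sigma^{-1-\alpha}\sum_i\mu_i^{2+\alpha}\le C\omega_n$. Finally, $|\mathbb E[(U-\sigma^2)f'(e)]|\le C$. Stein's equation now gives the claim. $\square$

### B. The Level-Set Controller

Let Assumption 3 hold. Given a shift $b\in\mathbb R$, we aim to enforce
$$p_t^\top Q_\theta p_t=r-b. \tag{15}$$
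Under the gain $K$, the left side fluctuates by $O(\sqrt n)$. A change of order $n^{-1/2}$ in the gain removes a fluctuation of this size. The change also affects later times, and the filter $G$ compensates for that effect.

Let $\hat\xi_t$ be the projection of $\xi_t$ onto the ball of squared radius $\mathrm{tr}\Sigma+n$. For an adapted scalar sequence $a_t$, with $a_t=0$ for $t<0$, set
$$v_t=-\frac12\sum_{i\ge0}a_{t-i}G_i\hat\xi_t. \tag{16}$$
Define $\zeta_{t,k,i}:=p_t^{0\top}Q_\theta F^kBG_i\hat\xi_{t-k}-\mathrm{tr}(H_k^\top G_i)$. By (10),
$$p_t^\top Q_\theta p_t=r+d_t-a_t+\mathcal R_t,\qquad \mathcal R_t:=\Delta_t^\top Q_\theta\Delta_t-\sum_{k,i\ge0}a_{t-k-i}\zeta_{t,k,i}. \tag{17}$$

When $\hat\xi_t=\xi_t$, we have $|\zeta_{t,k,i}|\le C_0\gamma^{k+i}$ for a constant $C_0$. Choose a constant $k_0$ with $\sum_{k+i>k_0}C_0\gamma^{k+i}\le1/8$. For a small constant $c_0$, fixed in the proof below, let $\Omega_t\in\mathcal F_t$ be the event on which

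- $\hat\xi_{t-k}=\xi_{t-k}$ for all $k\le k_0$;
- $|d_t|\le c_0n/4$;
- $|\zeta_{t,k,i}|\le1/(8(k_0+1)^2)$ whenever $k+i\le k_0$.

> **Algorithm 1: Level-Set Controller**
>
> **Input:** The gain $K$, the filter $\{G_i\}$, and a shift $b$ with $|b|\le c_0n/4$.
>
> **Initialize:** Draw the noise at negative times from the seed, and form $\xi_s$ for $s\le0$.
>
> **Repeat:**
> 1. If $\Omega_t$ holds, let $a_t$ be the smallest solution in $[-c_0n,c_0n]$ of (15), which is a scalar quadratic equation in $a_t$. Otherwise, let $a_t=0$.
> 2. Apply $u_t=-Kx_t+v_t$, with $v_t$ given by (16).
> 3. Observe $x_{t+1}$, recover $w_t$, and set $\xi_{t+1}=F\xi_t+w_t$.

**Lemma 9.** Under Assumption 3, Algorithm 1 is well defined and admissible, and (15) holds on $\Omega_t$. We have $\mathbb P(\Omega_t^c)\le C/n$, and $\mathbb P(\Omega_t^c)\le Ce^{-cn}$ for Gaussian noise. Moreover, $\|\Delta_t\|\le C\sqrt n$, and
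$$\mathbb E\|v_t\|^2+\mathbb E|p_t^\top Q_\theta p_t-r+b|\le C(1+b^2/n), \tag{18}$$
$$\limsup_{T\to\infty}\mathcal J_T\le J_0+\lambda b+C(1+b^2/n). \tag{19}$$

*Proof:* Suppose that $|a_s|\le c_0n$ for all $s\le t$. By (10) and (16),
$$\|v_t\|+\|\Delta_t\|\le Cn^{-1/2}\sum_{k,i\ge0}\gamma^{k+i}|a_{t-k-i}|\le Cc_0\sqrt n. \tag{20}$$
Hence $\Delta_t^\top Q_\theta\Delta_t\le Cc_0\sum_{k,i}\gamma^{k+i}|a_{t-k-i}|$. Choose $c_0$ so that the coefficients in this sum add up to at most $1/4$. Then, on $\Omega_t$,
$$|\mathcal R_t|\le\sum_{l\ge0}\pi_l|a_{t-l}|$$
for deterministic weights $\pi_l\ge0$ with $\sum_l\pi_l\le1/2$.

On $\Omega_t$, the continuous map $a_t\mapsto d_t+b+\mathcal R_t$ therefore sends $[-c_0n,c_0n]$ into itself. It has a fixed point, which solves (15) by (17). This holds whether or not the earlier events $\Omega_s$ occurred. By induction, the algorithm is well defined, and it is admissible by (20).

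Both on and off $\Omega_t$, we have $|a_t|\le|d_t|+|b|+\sum_l\pi_l|a_{t-l}|$. Hence
$$\sup_t\|a_t\|_2\le2(\|d_0\|_2+|b|)\le C(\sqrt n+|b|).$$
By (20), $\|v_t\|_2+\|\Delta_t\|_2\le C(1+|b|/\sqrt n)$.

Since $\mathbb E[\xi_{t-k}p_t^{0\top}]=\Sigma(F^\top)^{k+1}$, replacing $\hat\xi$ by $\xi$ makes $\zeta_{t,k,i}$ a centered quadratic form. Thus $\Omega_t^c$ is contained in a union of at most $C$ events $\{|Z|>cn\}$. Here $Z$ is $\|\xi_{t-k}\|^2-\mathrm{tr}\Sigma$, or $d_t$, or the unprojected $n\zeta_{t,k,i}$. Each is a centered quadratic form with operator norm at most $C$ and Frobenius norm at most $C\sqrt n$. Lemma 1 and Chebyshev's inequality give both probability bounds.

Finally, $p_t^\top Q_\theta p_t-r+b$ vanishes on $\Omega_t$. Off this event, its modulus is at most $|d_t+b|+C\|p_t^0\|^2+C\|\Delta_t\|^2$. The variables $d_t$ and $\|p_t^0\|^2-\mathrm{tr}S$ have $L^2$ norm at most $C\sqrt n$. The Cauchy–Schwarz inequality and $\mathbb P(\Omega_t^c)\le C/n$ therefore give
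$$\mathbb E\big[(|d_t+b|+\|p_t^0\|^2)\mathbf 1_{\Omega_t^c}\big]\le C.$$
This proves (18), and (19) follows from (8). $\square$

## V. Theoretical Results

In this section, we solve (3) for Gaussian noise and (4) for possibly heavy-tailed noise. We then show that the minimum-phase condition cannot be removed.

**Theorem 1.** Let Assumptions 1 and 2 hold with Gaussian noise, and let $J_0,\ell,\Lambda$ be given by (5). For $n\ge n_0$, the following statements hold.

1) $\mathcal P^*(J_0,\ell)\ge n^{-C}e^{-\Lambda}$.
2) Under Assumption 3, $\mathcal P^*(J_0,\ell)\le Ce^{-\Lambda}+Ce^{-cn}$. If, in addition, $B$ is invertible and $\|B^{-1}\|\le\kappa$, then $\mathcal P^*(J_0,\ell)\le Ce^{-\Lambda}$.
3) $\mathcal P^{\rm lin}(J_0,\ell)\ge n^{-C}e^{-(1-c)\Lambda}$.

In particular, suppose that Assumption 3 holds, and that either $\Lambda\le cn$ or $\|B^{-1}\|\le\kappa$. Then
$$-\log\mathcal P^*(J_0,\ell)=\Lambda+O(\log n).$$

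*Proof:* 1) Consider an admissible policy that meets the budget, and define
$$Z_t:=X_t-\lambda^{-1}\Delta_t^\top Q\Delta_t.$$
By (7)–(9), $\mathcal J_T\ge J_0-\lambda\langle Z\rangle-o(1)$. Hence $\langle Z\rangle\ge-1/2$ for all large $T$.

By (14), $|p_t^{0\top}Q_\theta\Delta_t|\le C\|p_t^0\|\,\|Q^{1/2}\Delta_t\|$. Maximizing over $\Delta_t$ gives $Z_t\le C\|p_t^0\|^2$, whatever the policy. Since $\mathbb E\|p_t^0\|^4\le Cn^2$,
$$\tfrac12\le\mathbb E\big[(Z_\tau+1)\mathbf 1\{Z_\tau>-1\}\big]\le Cn\,\mathbb P(Z_\tau>-1)^{1/2}.$$
Therefore $\mathbb P(X_\tau>-1)\ge c/n^2$. By Lemma 1, $\mathbb P(h_\tau^2>Cn\log n)\le n^{-3}$ for a suitable $C$. So the event $\{X_\tau>-1,\ h_\tau^2\le Cn\log n\}$ has probability at least $c/n^2$. Applying (12) with $s=-1$ on this event proves the claim.

2) Run Algorithm 1 with $b=-C_1$. By (19) and $\lambda\ge1/\kappa$, the constant $C_1$ can be chosen so that the cost is at most $J_0-1$ for $n\ge n_0$. On $\Omega_t$, Chernoff's bound and (11) give
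$$\mathbb P(y_{t+1}>\ell\mid\mathcal F_t)\le e^{-\theta\ell+\theta(r+C_1)+\chi(\theta)}\le Ce^{-\Lambda}. \tag{21}$$
Adding $\mathbb P(\Omega_t^c)\le Ce^{-cn}$ proves the first bound.

If $B$ is invertible, simulate this controller on the observed noise, and let $p_t$ be its predicted state. Choose the actual input so that the actual predicted state is $p_t\mathbf 1_{\Omega_t}$. Then (21) also holds off $\Omega_t$. The actual state and input differ from the simulated ones by at most $C\sup_t\|p_t\mathbf 1_{\Omega_t^c}\|_2\le C\sqrt ne^{-cn}$ in $L^2$. The cost therefore changes by at most $Cne^{-cn}\le1$, which proves the second bound.

3) Let the policy be linear and meet the budget. From part 1, $\mathbb EZ_t\le Cn$, and $\langle Z\rangle\ge-1/2$ for large $T$. Hence $\mathbb EX_t>-1$ for at least a fraction $c/n$ of the times $t<T$. Fix such a time.

The vector $p_t^0$ depends on the noise only through an $n$-dimensional orthogonal projection, which is a standard Gaussian vector $\eta\in\mathbb R^n$. By linearity,
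$$p_t^0=\Psi\eta,\qquad \Delta_t=\Psi_1\eta+\Delta^\perp,$$
where $\Psi,\Psi_1$ are deterministic and $\Delta^\perp$ is independent of $\eta$. Thus
$$X_t=\eta^\top Y\eta-r+2\eta^\top\Psi^\top Q_\theta\Delta^\perp,\qquad h_t=\eta^\top Y_1\eta-\mathrm{tr}Y_1,$$
for deterministic symmetric matrices with $\mathrm{tr}Y=r+\mathbb EX_t\ge r-1$ and $\|Y_1\|\le C$.

Let $U:=\sqrt n\,\eta/\|\eta\|$, and consider the three conditions
$$U^\top YU\ge\mathrm{tr}Y,\qquad U^\top\Psi^\top Q_\theta\Delta^\perp\ge0,\qquad |U^\top Y_1U-\mathrm{tr}Y_1|\le C\sqrt n.$$
The first says that the centered form $\eta^\top(Y-n^{-1}(\mathrm{tr}Y)I)\eta$ is nonnegative, so it has probability at least $1/60$. By the symmetry $U\mapsto-U$, the first two hold together with probability at least $1/120$. Since $U^\top Y_1U=\mathbb E[\eta^\top Y_1\eta\mid U]$ has variance at most $Cn$, the third fails with probability at most $1/240$ for a suitable $C$. All three therefore hold with probability at least $1/240$.

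The norm $\|\eta\|$ is independent of $(U,\Delta^\perp)$. For $a\in[0,1]$, the chi-squared density and Stirling's formula give
$$\mathbb P\big(0\le\|\eta\|^2-(1+a)n\le1\big)\ge n^{-C}e^{-Ca^2n}.$$
When this event and the three conditions hold, $X_t\ge ar-2$ and $|h_t|\le C(an+\sqrt n)$. By (12),
$$\mathbb P(y_{t+1}>\ell)\ge n^{-C}\exp(-\Lambda+\theta ar-Ca^2n).$$
Take $a$ to be a sufficiently small constant multiple of $\theta$. By (6), $\theta ar-Ca^2n\ge c\theta^2n\ge c\Lambda$. Averaging over $t$ completes the proof. $\square$

**Remark 3.** The map $Q\mapsto Q_\theta$ is the one that appears in exponential-cost control [2], [3]. There it acts on the cost-to-go at every stage, whereas here it acts once, on the stage weight. Since
$$Q+\lambda Q_\theta=(1+\lambda)Q+2\lambda\theta\,QWQ+O(\theta^2),$$
the matrix $QWQ$ of the RC-LQR Lagrangian [1], [4] is the first-order correction in the weight that optimizes the tail.

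We next consider (4), with $\theta=0$. Let $y_t^0:=\xi_t^\top Q\xi_t$ and $e_{t+1}:=y_{t+1}^0-\mathbb E[y_{t+1}^0\mid\mathcal F_t]$. Define
$$V:=\mathbb Ee_{t+1}^2=4\,\mathrm{tr}(QWQS)+\mathrm{Var}(w_t^\top Qw_t),\qquad V_{\rm tot}:=\mathrm{Var}(y_t^0).$$
Thus $V$ is the predictive variance of [1], [4], evaluated at the gain $K$. Lemma 1 gives $cn\le V\le V_{\rm tot}\le Cn$ and
$$V_{\rm tot}-V=\mathrm{Var}(d_t)\ge r^2/(\kappa n)\ge cn.$$

**Theorem 2.** Let Assumptions 1–3 hold with $\theta=0$, so that $\ell=\mathrm{tr}(Q\Sigma)$. For every risk measure $\rho$ as in Section II and every $n\ge n_0$,
$$\big|\mathcal J_\rho^*(\ell)-J_0-\lambda\rho(g)\sqrt V\big|\le Cn^{(6-q)/4}, \tag{22}$$
$$\big|\mathcal J_\rho^{\rm lin}(\ell)-J_0-\lambda\rho(g)\sqrt{V_{\rm tot}}\big|\le Cn^{(6-q)/4}. \tag{23}$$
The lower bounds on the two costs do not require Assumption 3.

*Proof:* Let $\hat y_t:=p_t^\top Qp_t+\mathrm{tr}(QW)$. Every admissible policy satisfies
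$$y_{t+1}=\hat y_t+e_{t+1}+2\Delta_t^\top Qw_t,$$
and the last term has $L^2$ norm at most $C\|\Delta_t\|_2$. Apply Lemma 8 with $\mathcal G=\mathcal F_t$, average over $t$, and use Lemma 4. This gives
$$\big|\rho(y_{\tau+1})-\rho(\hat y_\tau+\sqrt Vg)\big|\le C(\omega_n+\nu). \tag{24}$$
By Lemma 4 again,
$$\mathcal D_T:=\rho(\hat y_\tau+\sqrt Vg)-\langle\hat y\rangle-\rho(g)\sqrt V\ge0.$$

Since $\ell=r+\mathrm{tr}(QW)$, identity (8) reads $\mathcal J_T=J_0+\lambda(\ell-\langle\hat y\rangle)+\langle v^\top\Upsilon v\rangle+o(1)$. For a feasible policy, (24) therefore yields
$$\mathcal J_T\ge J_0+\lambda\rho(g)\sqrt V+\lambda\mathcal D_T+c\nu^2-C\omega_n-o(1), \tag{25}$$
where $C\nu$ has been absorbed using $\nu^2$ and $\omega_n\ge1$. This proves the lower bound in (22).

For the upper bound, run Algorithm 1 with $b=\rho(g)\sqrt V+C_1\omega_n$. Since $\omega_n=o(\sqrt n)$, we have $|b|\le C\sqrt n$ for large $n$, with $C$ independent of $C_1$. By (18) and (24),
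$$\rho(y_{\tau+1})\le\ell-b+\rho(g)\sqrt V+C\omega_n.$$
The policy is thus feasible for a large enough $C_1$, and (19) bounds its cost.

Now let the policy be linear. Then $\Delta_t=o_t'+N_t\varepsilon$, where $N_t$ is deterministic and $o_t'$ is independent of $\varepsilon$. The variable $2\xi_{t+1}^\top Q\Delta_t$ has mean $\mu_t:=\mathbb EX_t$. By Lemma 1,
$$\|2\xi_{t+1}^\top Q\Delta_t-\mu_t\|_2\le C(\|o_t'\|_2+\|N_t\|_F)\le C\|\Delta_t\|_2. \tag{26}$$
Lemma 8, with $\mathcal G$ trivial, gives
$$|\rho(y_t^0)-\ell-\rho(g)\sqrt{V_{\rm tot}}|\le C\omega_n. \tag{27}$$
We have $y_{t+1}\ge y_{t+1}^0+2\xi_{t+1}^\top Q\Delta_t$. By stationarity, $y_{\tau+1}^0$ is independent of $\mu_\tau$. Monotonicity of $\rho$, Lemma 4, (26) and (27) therefore give
$$\rho(y_{\tau+1})\ge\ell+\rho(g)\sqrt{V_{\rm tot}}+\langle X\rangle-C(\omega_n+\nu).$$
On the other hand, (7)–(9) with $\theta=0$ give
$$\mathcal J_T\ge J_0-\lambda\langle X\rangle+\frac{\langle v^\top\Upsilon v\rangle}{1+\lambda}-o(1).$$
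For a feasible policy, these two inequalities prove the lower bound in (23).

Finally, take the linear policy $v_t=-\frac b2(\sum_iG_i)\xi_t$, with $b=\rho(g)\sqrt{V_{\rm tot}}+C_1\omega_n$. By (10), $\|v_t\|_2+\|\Delta_t\|_2\le C$ and $\mu_t\to-b$. By (26), $\mathbb E|y_{t+1}-y_{t+1}^0+b|\le C$ for large $t$. Hence (27) shows that the policy is feasible for a large enough $C_1$. By (7) and (8), its cost is at most $J_0+\lambda b+C$. This completes the proof. $\square$

**Remark 4.** With six moments, the error in (22) is bounded, while $J_0$ is of order $n$. The risk measure enters only through the number $\rho(g)$. The predictive variance, introduced for its tractability, therefore determines the price of all these risk constraints. If $\rho(g)>0$, as for CVaR, linear policies pay an additional amount of order $\sqrt n$.

The last theorem shows that (22) fails when $H$ vanishes inside the unit disk. This happens at $z=0$, for example, whenever $QB=0$.

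**Theorem 3.** Let Assumptions 1 and 2 hold with $\theta=0$, and let $W\succeq I/\kappa$. Suppose that $H(z_0)=0$ for some $|z_0|\le1-1/\kappa$. Let $\rho=\mathrm{CVaR}_\delta$, with $1/\kappa\le\delta\le1-1/\kappa$. Then, for $n\ge n_0$,
$$\mathcal J_\rho^*(\ell)\ge J_0+\lambda\rho(g)\sqrt V+c\sqrt n.$$

*Proof:* Let $N_k:=H_k\Sigma^{-1}$, so that $\sum_kz_0^kN_k=0$. The vector $\xi_t-F^k\xi_{t-k}$ is centered, is independent of $\mathcal F_{t-k}$, and has covariance at most $\Sigma$. Hence every admissible policy satisfies
$$\hat y_t=\mathrm{tr}(QW)+\xi_t^\top F^\top QF\xi_t+2\sum_{k\ge0}v_{t-k}^\top N_k\xi_{t-k}+\mathcal E_t, \tag{28}$$
with $\langle|\mathcal E|\rangle\le C(\nu+\nu^2)$.

For a process $Z$ bounded in $L^1$, define
$$\mathcal T_tZ:=\sum_{l\ge0}z_0^l\big(\mathbb E[Z_{t+l}\mid\mathcal F_t]-\mathbb E[Z_{t+l}\mid\mathcal F_{t-1}]\big).$$
This operator annihilates constants. It also annihilates the sum in (28). Indeed, the terms containing $v_s$ with $s<t$ are $\mathcal F_{t-1}$-measurable. For each $s\ge t$, the terms containing $v_s$ add up to a multiple of $v_s^\top(\sum_kz_0^kN_k)\xi_s=0$. Consequently,
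$$\mathcal T_t\hat y-\mathcal T_t\mathcal E=2p_{t-1}^{0\top}Yw_{t-1}+w_{t-1}^\top Yw_{t-1}-\mathrm{tr}(YW), \tag{29}$$
where $Y:=\sum_{l\ge0}z_0^l(F^\top)^{l+1}QF^{l+1}$.

Since $Y-z_0F^\top YF=F^\top QF$ and $\mathrm{tr}(F^\top QF\Sigma)\ge n/\kappa$, we have $c\sqrt n\le\|Y\|_F\le C\sqrt n$. The first term on the right of (29) is uncorrelated with the rest. Apply Lemma 1 to real and imaginary parts, using $W\succeq I/\kappa$. The right side of (29) then has $L^2$ norm at least $c\sqrt n$ and $L^{q/2}$ norm at most $C\sqrt n$. As $q/2>2$, Hölder's inequality shows that its $L^1$ norm is at least $c\sqrt n$. Averaging (29) over $t$ gives
$$\mathbb E|\hat y_\tau-\langle\hat y\rangle|\ge c\sqrt n-C(\nu+\nu^2)-o(1). \tag{30}$$

Fix a small constant $c_1>0$, and consider a feasible policy and a large $T$. If $\nu^2>c_1\sqrt n$, the claimed bound on $\mathcal J_T$ follows from (25). Otherwise, (30) and the triangle inequality give $\mathbb E|\hat y_\tau-s|\ge c\sqrt V$ for every $s\in\mathbb R$.

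In the latter case, let $\varphi(x):=-x+\delta^{-1}\mathbb E(x+g)_+$. The definition of CVaR gives
$$\mathcal D_T=\sqrt V\Big(\min_s\mathbb E\varphi\big((\hat y_\tau-s)/\sqrt V\big)-\min\varphi\Big).$$
The function $\varphi$ is convex, and $\varphi''\ge c$ within distance one of its minimizer $x_*$. Hence $\varphi(x)-\min\varphi\ge c\,\phi(|x-x_*|)$, where $\phi(s):=\sqrt{1+s^2}-1$ is convex and increasing on $[0,\infty)$. Jensen's inequality gives $\mathcal D_T\ge c\sqrt n$. Since $\omega_n=o(\sqrt n)$, inequality (25) completes the proof. $\square$

## VI. Example

This section evaluates the formulas on a plant for which they are explicit.

Let $A=B=Q=D=I_n$ and $R=400I_n$, with Gaussian noise. Put $\beta:=1/(1-2\theta)$. Then $F=fI_n$, where $f\in(0,1)$ solves $400(1-f)^2/f=1+\lambda\beta$. With $s:=f^2/(1-f^2)$, we have
$$H(z)=\frac{\beta f(1+s)}{1-zf^2}I_n,$$
so Assumptions 1–3 hold uniformly in $n$. Formula (5) gives
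$$\frac\ell n=\beta+\beta^2s,\qquad \frac\Lambda n=\frac{\beta-1-\log\beta}2+\frac{s(\beta-1)^2}2. \tag{31}$$

Take $\theta=0.1$, and choose $\lambda\approx3.19$ so that $f^2=0.8$. The mean penalty is $5n$, and the threshold is $\ell=7.5n$. By Theorem 1, the optimal exponent is $\Lambda\approx0.138n$. Under the gain $K$ alone, which has the same cost, the stationary penalty is five times a chi-squared variable. Its exponent is $n(0.5-\log1.5)/2\approx0.047n$.

For $\theta=0$, we have $V=n(2+4s)$ and $V_{\rm tot}=2n(1+s)^2$. By Theorem 2, the ratio of the linear price of a CVaR constraint to the optimal price tends to $(1-f^4)^{-1/2}$ as $n\to\infty$. This limit becomes arbitrarily large as the input weight grows.

The restriction $\Lambda\le cn$ in Theorem 1 cannot simply be dropped for underactuated plants. Append $n$ independent, stable, uncontrolled scalar states, each with unit noise variance, unit weight and stationary variance $\sigma^2>1$. For each fixed $(\lambda,\theta)$, Assumptions 1–3 still hold uniformly in $n$. Two of the new coordinates already force $\mathcal P^*\ge e^{-\ell/(2\sigma^2)}$. However, adding (31) over the two blocks shows that $\Lambda/\ell\to1/2$ as $\theta\to1/2$. So $\mathcal P^*$ is exponentially larger than $e^{-\Lambda}$ when $\theta$ is close to $1/2$.

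## VII. Conclusion

In this paper, we characterized the optimal tail of the state penalty for known, uniformly bounded, minimum-phase plants of high dimension. For Gaussian noise, one Riccati equation gives the least violation probability up to a polynomial factor, for exponents up to $cn$ or under full actuation. For independent noise components with more than four moments, the predictive variance gives the leading price of CVaR and of every Lipschitz, law-invariant, coherent risk constraint. A nonlinear correction of a linear gain, driven by one scalar signal, attains both limits. Three questions remain open: the optimal constant for plants that are not minimum phase, the exponent of underactuated plants beyond the range $\Lambda\le cn$, and model-free learning of the correction.
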